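# A Simpler Estimator for Weighted Group Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the problem of estimating the total weight $W$ of $n$ elements, when a query on a set returns one of its elements, drawn in proportion to its weight, together with that weight. Acharya, Canonne, and Kamath [1] proved that $\tilde O(\log^3 n/\varepsilon^2)$ queries suffice for a $(1+\varepsilon)$-approximation. We give a simpler proof, which also lowers the bound to $O(\log n/\varepsilon^2)$. The estimator is a four-line recursion whose mean and variance are computed exactly by one induction. Chebyshev's inequality and a union bound finish the argument.**

Keywords: Group testing, Conditional sampling, Approximate counting

## I. Introduction

In Dorfman's *group testing* [2], a test reveals whether a chosen set contains a defective item. Acharya, Canonne, and Kamath [1] introduced a weighted version, modelled on *conditional sampling* [3, 4], in which a test returns a random member of the set and its weight. Their main result [1, Theorem 2] is that $\tilde O(\log^3 n/\varepsilon^2)$ adaptive tests determine the total weight $W$ up to a factor $1+\varepsilon$, with probability $2/3$.

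We reprove this theorem with the following procedure. Draw one element and set its weight aside. Discard a small random fraction of the other elements, and recurse on the survivors, scaling up their contribution to make up for the loss.

*Relation with previous work:* The earlier proofs we know all estimate the probability $w_x/W$ of a single element $x$. The one in [1], like that of Ron and Tsur [5] for weights in $\{0,1\}$, descends through nested intervals and multiplies estimates of their weight ratios. It finds balanced splits with the Dvoretzky–Kiefer–Wolfowitz inequality, treats heavy elements as a separate case, and controls each ratio with a Chernoff bound.

The simplest earlier route we know uses a subroutine of Kumar, Meel, and Pote [6, Lemmas 2 and 3]. It estimates $w_x/W$ for a sampled $x$ with $O(\log^2 n/\varepsilon^2)$ expected queries, and we compare it with our proof in Section VII. Adar, Fischer, and Levi [7] estimate the same quantity with $O(\log\log n)+\operatorname{poly}(1/\varepsilon)$ queries, by a much longer argument and with a higher power of $1/\varepsilon$. Sum estimation has also been studied for monotone and unimodal weights [8], and without conditioning [9].

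The ingredients of our estimator are classical. For weights in $\{0,1\}$ it has the same distribution as Morris's approximate counting estimate [10], and our variance formula reduces to the known one (see [11, Section 1.2]). Counting the drawn elements exactly and estimating only the remainder goes back to Des Raj [12]. Dividing by survival probabilities is the method of Horvitz and Thompson [13]. Repeated subsampling, with heavy elements handled separately at each level, underlies the sketches of Indyk and Woodruff [14] and Braverman and Ostrovsky [15]. What we add is that *one* proportional sample per level is enough, because Morris's variance formula then extends exactly to arbitrary weights. We are not aware of an earlier statement of this identity.

*Motivation:* Estimating $w_x/W$ requires many samples from each of a chain of sets, and ignores all but one of the weights that the tests reveal. Using every revealed weight removes the need to estimate any probability.

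*Organization:* Sections II and III fix the model and notation, and Section IV describes an exact algorithm that serves as a starting point. Section V proves the main theorem. Section VI shows that the same algorithm adapts to sparse weights, and Section VII compares it with earlier approaches.

## II. Problem Statement

We use the model of [1]. The elements of $[n]=\{1,\dots,n\}$ carry unknown weights $w_1,\dots,w_n\ge 0$. Write $W_T=\sum_{j\in T}w_j$ and $S=\{j: w_j>0\}$, so that the total weight is $W=W_{[n]}=W_S$. A *labelled conditional query* names a non-empty set $T\subseteq[n]$ and receives a pair $(i,w_i)$, drawn with fresh randomness:

- if $W_T>0$, each $i\in T$ has probability $w_i/W_T$;
- if $W_T=0$, the element $i$ is uniform in $T$.

Each query may depend on earlier answers. Given $\varepsilon\in(0,1]$, we seek an estimate $\hat W$ such that $|\hat W-W|\le \varepsilon W/2$ with probability at least $2/3$. Such an estimate lies in both $[(1-\varepsilon)W,(1+\varepsilon)W]$ and $[W/(1+\varepsilon),(1+\varepsilon)W]$, so it is "within a factor $1+\varepsilon$" in either sense.

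## III. Preliminaries

For $T\subseteq[n]$, define
$$Q_T=\sum_{j\in T}w_j^2,\qquad P_T=\sum_{j,k\in T,\ j<k}w_jw_k .$$
Since $W_T^2=Q_T+2P_T$, we have $P_T\le W_T^2/2$.

Fix a parameter $a>0$ and let $b=1+a$. A *thinning* of a set keeps each of its elements independently with probability $1/b$. It requires no queries.

*Lemma 1:* If $R$ is a thinning of a fixed set $A$, then
$$\mathbb E[bW_R]=W_A,\qquad \operatorname{Var}[bW_R]=aQ_A,\qquad \mathbb E[b^2P_R]=P_A .$$

*Proof:* The variables $X_j=b\cdot\mathbf 1\{j\in R\}$, for $j\in A$, are independent, with mean $1$ and variance $b-1=a$. The claims follow from $bW_R=\sum_j w_jX_j$ and $b^2P_R=\sum_{j<k}w_jw_kX_jX_k$. ∎

## IV. Warmup: computing $W$ exactly with $|S|+1$ queries

Start from $T=[n]$. Query $T$, add the returned weight to a running total, delete the returned element from $T$, and repeat. Stop when $T$ is empty or the returned weight is zero, since in both cases $W_T=0$. Each element of $S$ is counted once, so this computes $W$ with at most $|S|+1$ queries. (Listing a hidden set in this way appears in [16, Section 3.1.1].)

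The procedure is slow when $S$ is large, because $T$ loses only one element per query.

## V. An $O(\log n/\varepsilon^2)$-query algorithm

To make $T$ shrink geometrically, we thin it after every query. By Lemma 1, multiplying by $b$ keeps the estimate unbiased. The concern is the variance, since a thinning may discard a heavy element. However, heavy elements are also the likeliest to be drawn, and a drawn element is never thinned. On average, the variance saved by the draw turns out to equal the variance added by the thinning.

---

**Algorithm 1** SAMPLE-AND-THIN$(T)$

1. If $T=\emptyset$, return $0$.
2. Query $T$, obtaining $(i,w_i)$.
3. Let $R$ be a thinning of $T\setminus\{i\}$.
4. Return $w_i+b\cdot{}$SAMPLE-AND-THIN$(R)$.

---

*Theorem 2 (Main theorem):* For all non-negative weights and every $\varepsilon\in(0,1]$, the following procedure outputs $\hat W$ satisfying $|\hat W-W|\le\varepsilon W/2$ with probability at least $2/3$. Set
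$$a=\frac{\varepsilon^2}{8},\qquad q=\left\lceil \frac{9\ln(12n)}{\varepsilon^2}\right\rceil ,$$
and run Algorithm 1 on $[n]$, aborting with output $0$ if it asks for more than $q$ queries. In particular, $O(\log n/\varepsilon^2)$ adaptive queries suffice in the worst case.

*Proof:* We analyze Algorithm 1 without the cutoff, and then bound the probability of aborting. Let $Z_T$ denote its output on $T$.

*Correctness:* We show by induction on $|T|$ that
$$\mathbb E[Z_T]=W_T,\qquad \operatorname{Var}[Z_T]=aP_T. \tag{1}$$
If $W_T=0$, which includes the case $T=\emptyset$, then $Z_T=0$ and $P_T=0$. Otherwise, condition on the drawn element $i$, let $A=T\setminus\{i\}$, and write
$$Z_T-W_T=b(Z_R-W_R)+(bW_R-W_A).$$
Given $R$, the second term is fixed, while by induction the first has mean $0$ and variance $ab^2P_R$. The two terms are therefore uncorrelated. Lemma 1 now gives $\mathbb E[Z_T-W_T\mid i]=0$ and
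$$\mathbb E\big[(Z_T-W_T)^2\mid i\big]=a(P_A+Q_A)=a(P_T+Q_T-w_iW_T).$$
The last step holds because the terms of $P_T+Q_T$ that involve $i$ add up to $w_iW_T$. Since $i$ is drawn in proportion to its weight,
$$\mathbb E[w_iW_T]=\sum_{j\in T}\frac{w_j}{W_T}\cdot w_jW_T=Q_T ,$$
so averaging over $i$ proves (1).

If $W=0$, the output is exact. Otherwise, (1) and Chebyshev's inequality give
$$\mathbb P\left[\,|Z_{[n]}-W|>\frac{\varepsilon W}{2}\right]\le\frac{aW^2/2}{\varepsilon^2W^2/4}=\frac14 .$$

*Query complexity:* The algorithm asks for a $(q+1)$-st query only if some element survives $q$ thinnings. As $\ln b\ge a/(1+a)\ge\varepsilon^2/9$, this has probability at most $nb^{-q}\le 1/12$. The procedure thus fails with probability at most $1/4+1/12=1/3$. ∎

### A. Reducing the error probability

As in [1], one can take the median of independent runs. By Hoeffding's inequality, the median of $m$ runs fails with probability at most $e^{-m/18}$. Error probability $\delta\le1/3$ therefore costs $O(\varepsilon^{-2}\log n\log(1/\delta))$ queries.

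## VI. Best of both worlds: one algorithm for every support size

To benefit from a small support, [1, Theorem 4] first estimates $|S|$ and then chooses between two algorithms. That step assumes a lower bound on the non-zero weights. Here we need neither the choice nor the assumption.

*Theorem 3:* Modify Step 2 of Algorithm 1 to return $0$ immediately when $w_i=0$. The procedure of Theorem 2 then keeps its guarantee and never makes more than $\min(|S|+1,\,q)$ queries. Its expected number of queries is at most
$$1+\frac{9}{\varepsilon^2}\ln\left(1+\frac{\varepsilon^2|S|}{8}\right).$$

*Proof:* An answer with $w_i=0$ means that $W_T=0$, in which case $Z_T=0$ anyway. The modification thus preserves $Z_{[n]}$ and can only save queries, so Theorem 2 still applies.

In a run without the cutoff, let $K$ be the number of answers with positive weight. There are at most $K+1$ queries, and $K\le|S|$ because no element is drawn twice. This proves the worst-case bound.

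If $|T\cap S|=s\ge1$, then $|R\cap S|$ is binomial with parameters $s-1$ and $1/b$, whatever the positive weights are. The distribution of $K$ therefore depends on the weights only through $|S|$, and we may take all positive weights to be $1$. In that case
$$Z_{[n]}=1+b+\dots+b^{K-1}=\frac{b^K-1}{a}, \tag{2}$$
so (1) gives $\mathbb E[b^K]=1+a|S|$. By Jensen's inequality $\mathbb E[K]\le\ln(1+a|S|)/\ln b$, and the claim follows from $\ln b\ge\varepsilon^2/9$. ∎

## VII. Comparisons and discussion

### A. Products of estimated ratios

The approach of [6] draws an element $x$ and factors $w_x/W$ into one conditional probability for each bit of $x$. It estimates each factor by sampling until $\Theta(\log n/\varepsilon^2)$ samples agree with $x$ on that bit. Its analysis uses the moments of the negative binomial distribution and a variance bound for products. Since the cost for a fixed $x$ can be arbitrarily large, a further lemma averages the cost over $x$.

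Algorithm 1 has no ratios to estimate and no inner sampling loop, and its accuracy need not be divided among the levels. Correctness rests on the single identity (1). The query bound is a union bound that does not involve the weights, and it is smaller by a factor of $\log n$.

The algorithms of [1, 6] do have one advantage: they can be run with interval queries alone. Ours queries arbitrary subsets, as the model and the statement of [1, Theorem 2] allow.

### B. Morris's counter

Morris's counter stores an integer $X$, initially $0$. On each of $s$ events it increments $X$ with probability $b^{-X}$. It finally reports $(b^X-1)/a$, which has mean $s$ and variance $a\binom s2$ [10, 11].

To see the connection, give the $s$ elements of $S$ unit weights. The distribution of $K$ does not change if each query returns the smallest surviving element of $S$. Now scan $S$ in increasing order. If $X$ earlier elements have been returned, the next one is returned exactly when it survives $X$ thinnings, which has probability $b^{-X}$. Thus $K$ is distributed as Morris's counter and (2) is his estimate. Identity (1) replaces the number of pairs $\binom s2$ by the weighted count $\sum_{j<k}w_jw_k$.

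## VIII. Conclusion

Alternating one weighted draw with one random thinning gives an unbiased estimate of $W$ with variance exactly $a\sum_{j<k}w_jw_k$. This proves the main theorem of [1] with $O(\log n/\varepsilon^2)$ queries, and removes the assumption on the weights from its version for small supports. We do not claim optimality, since for fixed $\varepsilon$ the results of [7] give a doubly logarithmic dependence on $n$. It would be interesting to reach that dependence with an equally short proof.
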